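\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Quadratically regularized optimal transport\\ and maximal hypersurfaces in Minkowski space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dual of quadratically regularized optimal transport when the cost is the Euclidean distance. Read as graphs in Minkowski space, the two dual variables bound a slab, and the optimality system prescribes the volumes which light cones cut out of this slab. The system therefore has an exact Lorentz symmetry for every value of the regularization parameter.

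We show that it is a nonlocal version of the maximal surface equation in three respects. As the regularization vanishes, the dual solutions converge uniformly to the Kantorovich potential whose graph has the largest weighted Lorentzian area, and this area is the first-order coefficient of the optimal value. The non-linear Gauss-Seidel method converges to spacelike mean curvature flow. Finally, a Calabi-Bernstein theorem holds at fixed regularization and in every dimension: for Lebesgue marginals on the whole space, all solutions of the optimality system are affine.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the geometry of the dual solutions of a regularized transport problem. Let $D\subset\RR^d$ be compact, let $\mu_1,\mu_2\geq0$ be densities on $D$ with equal mass, and let $c(x,y)=|x-y|$ be Monge's cost. For $\gamma>0$, Lorenz, Manns and Meyer~\cite{LMM} consider
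\begin{equation}\label{eq:primal}
W_\gamma(\mu_1,\mu_2)=\min_\pi E_\gamma(\pi),\qquad E_\gamma(\pi)=\langle c,\pi\rangle+\tfrac\gamma2\|\pi\|_2^2,
\end{equation}
where $\pi\in L^2(D\times D)$ is non-negative and has marginals $\mu_1,\mu_2$. They prove that dual solutions exist, characterize them by two integral equations, and solve these equations by a Gauss-Seidel and a Newton method. Without regularization, the optimal value is
\begin{equation}\label{eq:KR}
W_0(\mu_1,\mu_2)=\max\Big\{\int_Du\,(\mu_1-\mu_2)\dd x:\ u\text{ is $1$-Lipschitz on }D\Big\},
\end{equation}
see~\cite{San}. The maximizers, called Kantorovich potentials, can be far from unique: where the marginals agree, the objective in~\eqref{eq:KR} does not see $u$ at all. We ask what shape the regularization gives to the dual solutions.

The answer comes from Lorentzian geometry. Because the penalty in~\eqref{eq:primal} is quadratic and refers to the Lebesgue measure, the two integrals in the optimality system of~\cite{LMM} are volumes of truncated light cones in $\RR^{1+d}$. Starting from this observation, we prove the following.
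\begin{itemize}
\item For marginals bounded above and away from zero, the dual solutions converge uniformly as $\gamma\to0$. The limit is the Kantorovich potential which maximizes
\[
\int_D\min(\mu_1,\mu_2)^{\frac{d+2}{d+1}}\sqrt{1-|\nabla u|^2}\dd x .
\]
An explicit multiple of the maximum is the limit of $\gamma^{-1/(d+1)}(W_\gamma-W_0)$ (Theorem~\ref{thm:limit}).
\item On the scale of $\gamma^{-2/(d+1)}$ sweeps, the Gauss-Seidel iterates on $\RR^d$ follow a weighted spacelike mean curvature flow (Theorem~\ref{thm:flow}).
\item For fixed $\gamma$ and $\mu_1=\mu_2=1$ on $\RR^d$, every solution of the optimality system is a pair of parallel spacelike hyperplanes. No growth or regularity is assumed (Theorem~\ref{thm:bernstein}).
\end{itemize}
The last statement is a nonlocal counterpart of the theorem of Calabi~\cite{Cal} and Cheng and Yau~\cite{CY} on entire maximal hypersurfaces.

Existence and uniqueness of dual solutions at fixed $\gamma$ are treated in great generality in~\cite{Nutz}. Work on the limit $\gamma\to0$ mostly uses $\mu_1\otimes\mu_2$ as reference measure. For Lipschitz costs, the bound $O(\gamma^{1/(d+1)})$ for the error in the value is found in~\cite{EN}. Exact constants~\cite{GGM,CGN} and expansions of plans and potentials~\cite{GN} are known for the squared distance, where they are expressed through the Brenier map. For the distance cost, attention has gone to the \emph{plan} selected by entropic regularization: see~\cite{DL,Ley} for the line and~\cite{NZ} for disjointly supported marginals in higher dimensions. Entropic potentials converge along subsequences~\cite{NW}, and their limit in finite dimensions is identified in~\cite{CSM}. The closest precedent for our second result is Berman's derivation of a parabolic Monge-Amp\`ere equation from the Sinkhorn algorithm~\cite{Ber}. Relativistic costs and Born-Infeld theory~\cite{BI} were brought into optimal transport by Brenier~\cite{Bre}; there the square root is part of the model, while here it is produced by the regularization. We know of no earlier work which relates~\eqref{eq:primal} to Lorentzian geometry.

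Section~\ref{sec:cones} describes the symmetry and computes the affine solutions. Section~\ref{sec:limit} treats the limit $\gamma\to0$, Section~\ref{sec:gs} the Gauss-Seidel method, and Section~\ref{sec:entire} the solutions on the whole space.

\paragraph{Notation.}
We write $s_+=\max(s,0)$ and $(\alpha\oplus\beta)(x,y)=\alpha(x)+\beta(y)$. The closed ball with center $x$ and radius $r$ is $B_r(x)$, $B_r=B_r(0)$, and $\omega_d=|B_1|$. Throughout,
\[
\ell=\gamma^{1/(d+1)},\qquad \kappa=\Big(\frac{d+1}{\omega_d}\Big)^{1/(d+1)},\qquad w(p)=\sqrt{1-|p|^2}\quad(|p|\leq1).
\]
With a positive number or function $\rho$ we associate
\begin{equation}\label{eq:taua}
\tau=\kappa\rho^{1/(d+1)},\qquad a=\frac{\omega_d}{d+2}\,\tau^{d+2}=\frac{d+1}{d+2}\,\tau\rho .
\end{equation}
Points of Minkowski space are $X=(t,x)$, $Y=(s,y)\in\RR^{1+d}$, and $[X,Y]=x\cdot y-ts$. The future and past cones of $X$ are $I^\pm(X)=\{Y:\pm(s-t)>|x-y|\}$. A \emph{Lorentz map} is an affine map which preserves $[X-Y,X-Y]$ and takes future cones to future cones. A hyperplane $t=p\cdot x+b$ is \emph{spacelike} if $|p|<1$ and \emph{null} if $|p|=1$. The graph of a $1$-Lipschitz function $u$ has area $\int w(\nabla u)\dd x$, and $\calH[u]=\Div(\nabla u/w(\nabla u))$ is the mean curvature operator. We call $u$ \emph{area maximizing} in a convex open set if no compactly supported change which keeps $u$ $1$-Lipschitz increases the area.

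\section{The optimality system in Minkowski space}\label{sec:cones}

\subsection{Dual problem and light cones}

The dual of~\eqref{eq:primal} is the maximization of
\[
\Psi_\gamma(\alpha,\beta)=\langle\alpha,\mu_1\rangle+\langle\beta,\mu_2\rangle-\tfrac1{2\gamma}\|(\alpha\oplus\beta-c)_+\|_2^2
\]
over $\alpha,\beta\in L^2(D)$. If $\pi$ is feasible and $\tilde\pi=\gamma^{-1}(\alpha\oplus\beta-c)_+$, then $c-\alpha\oplus\beta\geq-\gamma\tilde\pi$ gives
\begin{equation}\label{eq:gap}
E_\gamma(\pi)-\Psi_\gamma(\alpha,\beta)\geq\tfrac\gamma2\|\pi-\tilde\pi\|_2^2 .
\end{equation}
We use the following result of~\cite[Section~2.2]{LMM}. If $\mu_1,\mu_2\in L^2(D)$ are bounded away from zero, then $\Psi_\gamma$ attains its maximum, which equals $W_\gamma$. The maximizers are the pairs which satisfy, almost everywhere,
\begin{equation}\label{eq:system}
\begin{aligned}
\int(\alpha(x)+\beta(y)-|x-y|)_+\dd y&=\gamma\mu_1(x),\\
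\int(\alpha(x)+\beta(y)-|x-y|)_+\dd x&=\gamma\mu_2(y),
\end{aligned}
\end{equation}
and for such a pair $\tilde\pi$ is the unique solution of~\eqref{eq:primal}.

From now on we write $v=-\beta$. The first integrand in~\eqref{eq:system} is the length of the interval of all $s$ with $v(y)<s<\alpha(x)-|x-y|$, and similarly for the second. By Fubini's theorem, \eqref{eq:system} reads
\begin{equation}\label{eq:volumes}
\begin{aligned}
\big|I^-(\alpha(x),x)\cap\{(s,y):s>v(y)\}\big|&=\gamma\mu_1(x),\\
\big|I^+(v(y),y)\cap\{(t,x):t<\alpha(x)\}\big|&=\gamma\mu_2(y).
\end{aligned}
\end{equation}
Thus the graphs of $v$ and $\alpha$ are the bottom and the top of a slab, and the marginals prescribe the volume of the past of each top point and of the future of each bottom point. Such volumes are classical time functions in relativity~\cite{Ger}.

The symmetry of~\eqref{eq:volumes} is easiest to state without a boundary. An \emph{entire solution} is a pair of Borel functions $\alpha,v:\RR^d\to\RR$ for which~\eqref{eq:system} holds at every point, with $\beta=-v$, $\mu_1=\mu_2=1$ and integrals over $\RR^d$. We will often use that raising $\alpha(x)$ strictly increases the first integral when it is positive and finite, and likewise for $\beta(y)$ and the second. In particular $v$ determines $\alpha$, and we also call $v$ an entire solution.

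\begin{proposition}\label{prop:lorentz}
Let $(\alpha,v)$ be an entire solution.
\begin{enumerate}
\item Both functions are $1$-Lipschitz, and $v<\alpha\leq v+2\kappa\ell$.
\item Every Lorentz map takes their graphs to the graphs of an entire solution with the same $\gamma$.
\item For $r>0$, the pair $(\alpha(r\,\cdot)/r,v(r\,\cdot)/r)$ is an entire solution with $\ell$ replaced by $\ell/r$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\alpha(x)>\alpha(x')+|x-x'|$, the first integral in~\eqref{eq:system} would be strictly larger at $x$ than at $x'$. So $\alpha$, and likewise $v$, is $1$-Lipschitz. With $h=\alpha(x)-v(x)$ we get
\[
h-2|x-y|\leq\alpha(x)-v(y)-|x-y|\leq h .
\]
Hence $h>0$ and $2^{-d}(h/\kappa)^{d+1}\leq\gamma$, which proves the first point.

For $|q|<1$, the function $t\mapsto t-v(x+tq)$ is an increasing bijection of $\RR$. So every timelike line crosses the graph of $v$ exactly once, from below to above. The preimages of vertical lines under a Lorentz map are timelike. The image of the graph is therefore the graph of a function on $\RR^d$, and the regions above and below the graph are respected. The same holds for $\alpha$. Lorentz maps preserve cones and volume, so they preserve~\eqref{eq:volumes}. The third point is a change of variables.
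\end{proof}

\subsection{Affine solutions}

Applying a Lorentz map to a horizontal slab gives a tilted one. The corresponding plans are built from
\[
G_{\rho,p}(z)=\big(\tau w(p)+p\cdot z-|z|\big)_+,\qquad \rho>0,\quad|p|\leq1,
\]
with $\tau$ from~\eqref{eq:taua}. Note that $G_{\rho,p}=0$ if $|p|=1$.

\begin{lemma}\label{lem:profile}
Let $|p|<1$, $w=w(p)$ and $G=G_{\rho,p}$. Then
\begin{equation}\label{eq:moments}
\int G=\rho,\qquad \tfrac12\int G^2=\frac{aw}{d+1},\qquad\int zG=\frac{ap}{w},\qquad\int\big(|z|G+\tfrac12G^2\big)=\frac aw .
\end{equation}
The set $Z=\{G>0\}$ is an ellipsoid of volume $\omega_d\tau^d/w$, and the mean of $zz^T$ over $Z$ is
\begin{equation}\label{eq:M}
M(p)=\frac{\tau^2}{d+2}\Big(I+\frac{pp^T}{w^2}\Big)+\tau^2\frac{pp^T}{w^2}.
\end{equation}
\end{lemma}

\begin{proof}
For $h>0$, squaring shows that $|z|<h+p\cdot z$ is equivalent to
\[
(z-hp/w^2)^T(I-pp^T)(z-hp/w^2)<h^2/w^2 .
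\]
The matrix $I-pp^T$ has determinant $w^2$ and inverse $I+pp^T/w^2$. With $h=\tau w$ this gives the claims on $Z$, and in general it gives
\begin{equation}\label{eq:level}
|\{z:|z|-p\cdot z<h\}|=\omega_dh^dw^{-d-1}.
\end{equation}
Integrating once and twice in $h$, we obtain
\[
\int(h+p\cdot z-|z|)_+=\frac{\omega_dh^{d+1}}{(d+1)w^{d+1}},\qquad
\tfrac12\int(h+p\cdot z-|z|)_+^2=\frac{\omega_dh^{d+2}}{(d+1)(d+2)w^{d+1}} .
\]
The choice $h=\tau w$ yields the first two identities in~\eqref{eq:moments}. The third follows if we first differentiate the last formula in $p$. For the fourth, use $|z|G=(\tau w+p\cdot z-G)G$ and $aw+a|p|^2/w=a/w$.
\end{proof}

Consequently, for $|p|<1$ and $b\in\RR$,
\begin{equation}\label{eq:affine}
v(x)=p\cdot x+b,\qquad\alpha(x)=p\cdot x+b+\kappa\ell\sqrt{1-|p|^2}
\end{equation}
is an entire solution. A null hyperplane is never the graph of an entire solution $v$, since for $|p|=1$ the integral of $(h+p\cdot z-|z|)_+$ is either $0$ or $\infty$.

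\section{Vanishing regularization}\label{sec:limit}

\subsection{The limit problem}

In this section we work under the following hypothesis.

\begin{assumption}\label{ass}
The set $D$ is the closure of a bounded connected open set whose boundary has measure zero. The marginals $\mu_1,\mu_2\in L^\infty(D)$ have equal mass and are bounded away from zero. Moreover, $f\in L^\infty(D)$ and $\int_Df=0$.
\end{assumption}

We study~\eqref{eq:primal} for the marginals $(\mu_1+\ell f,\mu_2)$. The case of main interest is $f=0$, but varying $f$ is what will identify the limit of the dual solutions. Put $\rho=\min(\mu_1,\mu_2)$ and define $\tau$ and $a$ by~\eqref{eq:taua}. Let $\calK$ be the set of maximizers in~\eqref{eq:KR} with $\int_Du=0$, which is convex and compact in $C(D)$. The limit problem is
\begin{equation}\label{eq:limit}
V(f)=\max_{u\in\calK}J_f(u),\qquad J_f(u)=\int_D\Big(a\sqrt{1-|\nabla u|^2}+fu\Big)\dd x .
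\end{equation}
For a simple vector field $\xi:D\to\RR^d$, that is, a measurable one with finitely many values, let
\[
\calL(\xi,u)=\int_D\Big(a\big(\sqrt{1+|\xi|^2}-\xi\cdot\nabla u\big)+fu\Big)\dd x .
\]

\begin{lemma}\label{lem:minimax}
Problem~\eqref{eq:limit} has a unique solution $u_f$, the map $f\mapsto u_f$ is continuous from $L^\infty(D)$ to $C(D)$, and $V(f)=\inf_\xi\max_{u\in\calK}\calL(\xi,u)$.
\end{lemma}

\begin{proof}
For $|q|\leq1$, the Cauchy-Schwarz inequality gives $\sqrt{1+|\xi|^2}-\xi\cdot q\geq w(q)$. For $0<\theta<1$ and $\xi=\theta q/w(\theta q)$, the left-hand side is at most $w(\theta q)$. Approximating bounded fields by simple ones and letting $\theta\to1$, we find $J_f=\inf_\xi\calL(\xi,\cdot)$.

Uniform convergence in $\calK$ implies weak$^*$ convergence of the gradients in $L^\infty$. So $\calL(\xi,\cdot)$ is affine and continuous, and $J_f$ is upper semicontinuous. This gives existence. Since $w$ is strictly concave and $a>0$, any two maximizers have the same gradient, and they agree by connectedness. If $f_n\to f$, then $J_{f_n}\to J_f$ uniformly on $\calK$, so every accumulation point of $u_{f_n}$ equals $u_f$. Finally, $\calL$ is convex and $L^1$-continuous in $\xi$, and the last claim follows from the minimax theorem~\cite{Sion}.
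\end{proof}

\subsection{Convergence of values, dual solutions and plans}

The argument has three steps.
\begin{enumerate}
\item We bound $W_\gamma$ from below by lifting a Kantorovich potential to a slab (Lemma~\ref{lem:lower}).
\item We bound it from above by coupling the common mass through the kernels $G_{\rho,p}$ and the rest on a coarser scale (Lemmas~\ref{lem:block} and~\ref{lem:upper}).
\item The dual solutions are compact (Lemma~\ref{lem:compact}), and we identify their limit by differentiating the value with respect to $f$.
\end{enumerate}
Completing a subcoupling made of local profiles by a block approximation is the method of~\cite{CGN}. Here the profiles have a drift, which changes the cost of the remaining transport at leading order. The drift is chosen by Lemma~\ref{lem:minimax}.

We extend functions $\pi$ on $D\times D$ by zero and set
\[
\pi^\sharp(x,z)=\ell^d\pi(x,x-\ell z),\qquad\text{so that}\qquad\gamma\|\pi\|_2^2=\ell\|\pi^\sharp\|_{L^2(D\times\RR^d)}^2 .
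\]

\begin{lemma}\label{lem:lower}
Let $u\in\calK$ and $G(x,z)=G_{\rho(x),\nabla u(x)}(z)$. The increasing sets
\[
D_n=\{x\in D:\ u(x)-u(y)\leq(1-\tfrac1n)|x-y|\text{ for all }y\in D\}
\]
cover almost all of $\{|\nabla u|<1\}$. Fix $n$ and put $\alpha=u+\ell\tau w(\nabla u)\one_{D_n}$, $\beta=-u$ and $\tilde\pi=\gamma^{-1}(\alpha\oplus\beta-c)_+$. Then $\tilde\pi^\sharp\to\one_{D_n}G$ in $L^2(D\times\RR^d)$ as $\gamma\to0$, and for the marginals $(\mu_1+\ell f,\mu_2)$,
\[
\liminf_{\gamma\to0}\frac{\Psi_\gamma(\alpha,\beta)-W_0(\mu_1,\mu_2)}{\ell}\geq\int_{D_n}a\,w(\nabla u)+\int_Dfu .
\]
\end{lemma}

\begin{proof}
Extend $u$ to a $1$-Lipschitz function on $\RR^d$, and let $x\in D$ be a point of differentiability with $|\nabla u(x)|<1$. The function $y\mapsto|x-y|-u(x)+u(y)$ is at least a positive multiple of $|x-y|$ near $x$, and it does not decrease along rays from $x$. As $D$ is bounded, $x$ lies in some $D_n$.

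For $x\notin D_n$ we have $\tilde\pi^\sharp(x,\cdot)=0$. For $x\in D_n$,
\[
\tilde\pi^\sharp(x,z)=\Big(\tau w(\nabla u(x))+\frac{u(x)-u(x-\ell z)}{\ell}-|z|\Big)_+\one_D(x-\ell z).
\]
This is at most $(\|\tau\|_\infty-|z|/n)_+$ and tends to $G$ almost everywhere, hence in $L^2$. Moreover,
\[
\frac{\Psi_\gamma(\alpha,\beta)-W_0(\mu_1,\mu_2)}\ell=\int_Dfu+\int_{D_n}\tau w(\nabla u)(\mu_1+\ell f)-\tfrac12\|\tilde\pi^\sharp\|_2^2 .
\]
Now use $\mu_1\geq\rho$, \eqref{eq:moments} and $\tau\rho-a/(d+1)=a$.
\end{proof}

The next lemma says that mass which really moves can be smeared over a length $r$ at a cost $o(r)$. It combines the block approximation of~\cite{CDPS} with a cancellation of first-order terms, as used for smooth costs in~\cite{EN}.

\begin{lemma}\label{lem:block}
Let $0\leq\nu_1^r,\nu_2^r\leq\Lambda$ have equal mass, and let $\nu_i^r\to\nu_i$ in $L^1(D)$ as $r\to0$. For small $r$ there are plans $\pi_r$ with marginals $\nu_1^r,\nu_2^r$ such that
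\[
\|\pi_r\|_2^2\leq C_D\Lambda^2r^{-d},\qquad\limsup_{r\to0}\frac{\langle c,\pi_r\rangle-W_0(\nu_1^r,\nu_2^r)}{r}\leq4\int_D\min(\nu_1,\nu_2).
\]
\end{lemma}

\begin{proof}
Let $\sigma_r$ be an optimal plan for $W_0(\nu_1^r,\nu_2^r)$. Partition $\RR^d$ into cubes $Q$ of diameter $r$. At most $C_Dr^{-d}$ of them meet $D$. Omitting cubes without mass, set
\[
\pi_r=\sum_{Q,Q'}\sigma_r(Q\times Q')\,\frac{\nu_1^r\one_Q}{\nu_1^r(Q)}\otimes\frac{\nu_2^r\one_{Q'}}{\nu_2^r(Q')} .
\]
This plan has the required marginals, and
\[
\|\pi_r\|_2^2\leq\Lambda^2\sum_{Q,Q'}\frac{\sigma_r(Q\times Q')^2}{\nu_1^r(Q)\nu_2^r(Q')}\leq\Lambda^2\sum_{Q,Q'}\frac{\sigma_r(Q\times Q')}{\nu_1^r(Q)}\leq C_D\Lambda^2r^{-d}.
\]
It is the distribution of $(x',y')$ when $(x,y)$ is distributed according to $\sigma_r$ and $x',y'$ are drawn independently from $\nu_1^r,\nu_2^r$ conditioned on the cubes of $x,y$. Let $\Gamma_r$ be the joint distribution of the four points.

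Let $\psi:D\to B_1$ be continuous. Since $x$ and $x'$ lie in the same cube and have the same distribution, replacing $\psi$ by a constant on each cube shows $\int\psi(x)\cdot(x'-x)\dd\Gamma_r=o(r)$. The same holds for $y,y'$. Fix $s>0$. If $|x-y|>s$ and $n=(x-y)/|x-y|$, then
\[
|x'-y'|\leq|x-y|+n\cdot(x'-x)-n\cdot(y'-y)+2r^2/s .
\]
Define $\Theta_s(x,y)=|n-\psi(x)|+|n-\psi(y)|$ for $|x-y|>s$, and $\Theta_s=4$ otherwise. We obtain
\[
\langle c,\pi_r\rangle-W_0(\nu_1^r,\nu_2^r)\leq r\int\Theta_s\dd\sigma_r+o(r).
\]
Take a sequence which realizes the upper limit in the claim and along which $\sigma_r$ converges weakly. The limit $\sigma$ is optimal for $W_0(\nu_1,\nu_2)$. As $\Theta_s$ is upper semicontinuous, the upper limit is at most $\int\Theta_s\dd\sigma$.

Let $u$ be a Kantorovich potential for $(\nu_1,\nu_2)$. For $\sigma$-almost every $(x,y)$, both points are interior points of differentiability of $u$, and $u(x)-u(y)=|x-y|$. If $x\neq y$, this forces $\nabla u(x)=\nabla u(y)=n$. Letting $s\to0$, we bound the upper limit by
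\[
4\sigma(\{x=y\})+\int_D|\nabla u-\psi|(\nu_1+\nu_2).
\]
The first term is at most $4\int\min(\nu_1,\nu_2)$, and the second is arbitrarily small for suitable $\psi$.
\end{proof}

\begin{lemma}\label{lem:upper}
We have $W_\gamma(\mu_1+\ell f,\mu_2)\leq W_0(\mu_1,\mu_2)+\ell V(f)+o(\ell)$.
\end{lemma}

\begin{proof}
Fix a simple field $\xi$, a number $R\geq1$ and a small $\eta>0$. Constants $C$ may depend on $\xi$, but not on $R,\eta,\ell$. Choose a simple function $\rho'$ with $\rho-\eta\leq\rho'\leq\rho-\eta/2$, and let $a'$ correspond to $\rho'$ by~\eqref{eq:taua}. Partition $D$ into finitely many sets $A_j$ on which $\rho'=\rho_j$ and $\xi=\xi_j$ are constant. Let $p_j=\xi_j/\sqrt{1+|\xi_j|^2}$, $G_j=G_{\rho_j,p_j}$ and
\[
\pi'(x,y)=\ell^{-d}\sum_j\one_{A_j}(x)\one_{A_j}(y)\,G_j\Big(\frac{x-y}\ell\Big).
\]
By~\eqref{eq:moments} and the continuity of translations in $L^1$, both marginals of $\pi'$ are at most $\rho'$ and converge to $\rho'$ in $L^1$. Moreover,
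\begin{equation}\label{eq:local}
E_\gamma(\pi')\leq\ell\int_Da'\sqrt{1+|\xi|^2},\qquad\|\pi'\|_2^2\leq C\ell^{-d}.
\end{equation}
Subtract these marginals from $\mu_1+\ell f$ and $\mu_2$. For small $\ell$ the remainders $\nu_1^\ell,\nu_2^\ell$ are non-negative and uniformly bounded. They converge to $\nu_i=\mu_i-\rho'$, and $\min(\nu_1,\nu_2)\leq\eta$.

Let $u_\ell$ be a Kantorovich potential for $(\nu_1^\ell,\nu_2^\ell)$ with mean zero on $D$, extended to a $1$-Lipschitz function on $\RR^d$. Using it as a competitor in~\eqref{eq:KR} gives
\begin{multline*}
\frac{W_0(\nu_1^\ell,\nu_2^\ell)-W_0(\mu_1,\mu_2)}{\ell}\\
\leq\int_Dfu_\ell-\sum_j\int G_j(z)\int_{A_j}\one_{A_j}(x-\ell z)\frac{u_\ell(x)-u_\ell(x-\ell z)}\ell\dd x\dd z .
\end{multline*}
Every sequence $\ell\to0$ has a subsequence along which $u_\ell\to u$ locally uniformly. Since $\nu_1-\nu_2=\mu_1-\mu_2$, we have $u\in\calK$. The difference quotients are bounded by $|z|$ and converge to $z\cdot\nabla u$ as distributions, hence weakly$^*$ in $L^\infty$. The indicators converge in $L^1$. By~\eqref{eq:moments}, the right-hand side therefore tends to $\int_D(fu-a'\xi\cdot\nabla u)$. With~\eqref{eq:local} and $|a-a'|\leq C\eta$ we conclude
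\[
\limsup_{\ell\to0}\frac{E_\gamma(\pi')+W_0(\nu_1^\ell,\nu_2^\ell)-W_0(\mu_1,\mu_2)}\ell\leq\max_{u\in\calK}\calL(\xi,u)+C\eta .
\]
Let $\pi''$ couple the remainders as in Lemma~\ref{lem:block}, with $r=R\ell$. Then $\pi'+\pi''$ is feasible, and
\[
E_\gamma(\pi'+\pi'')-E_\gamma(\pi')-\langle c,\pi''\rangle\leq\gamma\|\pi'\|_2\|\pi''\|_2+\tfrac\gamma2\|\pi''\|_2^2\leq C\ell R^{-d/2}.
\]
Altogether,
\[
\limsup_{\ell\to0}\frac{W_\gamma(\mu_1+\ell f,\mu_2)-W_0(\mu_1,\mu_2)}\ell\leq\max_{u\in\calK}\calL(\xi,u)+C(R\eta+R^{-d/2}).
\]
Let $\eta\to0$, then $R\to\infty$, and take the infimum over $\xi$ by Lemma~\ref{lem:minimax}.
\end{proof}

For discontinuous marginals the dual solutions need not be continuous. They are, however, close to Lipschitz functions. We write $\beta^c(x)=\essinf_{y\in D}(|x-y|-\beta(y))$.

\begin{lemma}\label{lem:compact}
Let $\alpha,\beta\in L^2(D)$ solve~\eqref{eq:system} for marginals with values in $[\delta,\Lambda]$, $\delta>0$. Then $\alpha^c$ and $\beta^c$ are finite and $1$-Lipschitz, and $\|\alpha-\beta^c\|_\infty+\|\beta-\alpha^c\|_\infty$ is bounded by a quantity which depends only on $\gamma,\delta,\Lambda,D$ and tends to zero with $\gamma$.
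\end{lemma}

\begin{proof}
Dropping the positive parts in~\eqref{eq:system} shows that $\alpha$ and $\beta$ are bounded above. This gives the first claim. Below we only consider points at which~\eqref{eq:system} holds.

The function $F_x(t)=\int_D(t+\beta(y)-|x-y|)_+\dd y$ is convex, vanishes for $t\leq\beta^c(x)$ and increases strictly afterwards. Fix $x_0$. Then $h=\alpha(x_0)-\beta^c(x_0)>0$, and by convexity $t_0=\beta^c(x_0)+\delta h/\Lambda$ satisfies $F_{x_0}(t_0)\leq\gamma\delta$. For $r>0$ and $x\in D\cap B_r(x_0)$ we get
\[
F_x(t_0-r)\leq F_{x_0}(t_0)\leq\gamma\delta\leq F_x(\alpha(x)),
\]
so $\alpha(x)\geq t_0-r$. Choose $y$ with $|x_0-y|-\beta(y)\leq\beta^c(x_0)+r$. Then $\alpha(x)+\beta(y)-|x-y|\geq\delta h/\Lambda-3r$ for these $x$, and the second equation in~\eqref{eq:system} yields
\[
h\leq\frac\Lambda\delta\Big(3r+\frac{\gamma\Lambda}{|D\cap B_r(x_0)|}\Big).
\]
For fixed $r$, the denominator is a positive continuous function of $x_0\in D$. Let $\gamma\to0$ and then $r\to0$. The bound for $\beta-\alpha^c$ follows by symmetry.
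\end{proof}

\begin{theorem}[Selection of the maximal hypersurface]\label{thm:limit}
Let Assumption~\ref{ass} hold. Let $\pi_\gamma$ be the optimal plan and $(\alpha_\gamma,\beta_\gamma)$ any dual solution for the marginals $(\mu_1+\ell f,\mu_2)$, normalized by $\int_D\alpha_\gamma=0$. Then, as $\gamma\to0$,
\begin{enumerate}
\item $W_\gamma(\mu_1+\ell f,\mu_2)=W_0(\mu_1,\mu_2)+\gamma^{1/(d+1)}\big(V(f)+o(1)\big)$,
\item $\alpha_\gamma\to u_f$ and $\beta_\gamma\to-u_f$ in $L^\infty(D)$,
\item $\ell^d\pi_\gamma(x,x-\ell z)\to G_{\rho(x),\nabla u_f(x)}(z)$ in $L^2(D\times\RR^d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply~\eqref{eq:gap} and Lemma~\ref{lem:lower} with $u=u_f$, and let $n\to\infty$. Together with Lemma~\ref{lem:upper}, this proves the first point. The same inequality now gives
\[
\limsup_{\gamma\to0}\tfrac12\|\pi_\gamma^\sharp-\one_{D_n}G\|_2^2\leq\int_{D\setminus D_n}a\,w(\nabla u_f).
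\]
As $n\to\infty$, the right-hand side tends to zero, and $\one_{D_n}G\to G$ in $L^2$ by~\eqref{eq:moments}. This proves the third point.

By Lemma~\ref{lem:compact} and the Arzel\`a-Ascoli theorem, every sequence $\gamma\to0$ has a subsequence along which $\alpha_\gamma\to\bar u$ in $L^\infty(D)$. Let $g\in L^\infty(D)$ have mean zero and let $t>0$. Inserting $(\alpha_\gamma,\beta_\gamma)$ into the dual problem for $f+tg$ gives
\[
W_\gamma(\mu_1+\ell(f+tg),\mu_2)\geq W_\gamma(\mu_1+\ell f,\mu_2)+\ell t\langle g,\alpha_\gamma\rangle .
\]
By the first point and the definition of $V$,
\[
t\langle g,\bar u\rangle\leq V(f+tg)-V(f)\leq t\langle g,u_{f+tg}\rangle .
\]
Dividing by $t$ and letting $t\to0$ yields $\langle g,\bar u-u_f\rangle\leq0$. The choice $g=\bar u-u_f$ shows $\bar u=u_f$. Hence $\alpha_\gamma\to u_f$, and so $\alpha_\gamma^c\to u_f^c=-u_f$ uniformly. Lemma~\ref{lem:compact} now gives the limit of $\beta_\gamma$.
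\end{proof}

\begin{remark}
Let $f=0$. If $\calK$ has two elements, their average has slope less than one on a set of positive measure. So $V(0)>0$, and $\gamma^{1/(d+1)}$ is the exact order of $W_\gamma-W_0$ whenever the Kantorovich potential is not unique. Where $|\nabla u_0|<1$, the limit profile of the plan is supported on an ellipsoid with a focus at $z=0$ and eccentricity $|\nabla u_0(x)|$.
\end{remark}

\begin{remark}
Let $\chi\geq0$ be smooth and compactly supported in the interior of $D$, with $|\partial_1\chi|\leq\frac12$ and $O=\{\chi>0\}$ connected. Take $\mu_1=1-\partial_1\chi$, $\mu_2=1$ and $f=0$. The objective in~\eqref{eq:KR} is $\int\chi\,\partial_1u$. Up to constants, $\calK$ thus consists of all $1$-Lipschitz extensions of $x_1|_O$. The regularization selects the one of largest area over $D\setminus O$, that is, it solves a Lorentzian Plateau problem. If instead $\mu_1=\mu_2=1$, $D$ is convex and $f$ is arbitrary, then~\eqref{eq:limit} is the electrostatic Born-Infeld problem~\cite{BI} with charge density $f/a$ and natural boundary conditions.
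\end{remark}

\section{Non-linear Gauss-Seidel as a curvature flow}\label{sec:gs}

The Gauss-Seidel method of~\cite[Section~3.1]{LMM}, see also~\cite{BSR}, solves the two equations in~\eqref{eq:system} in turn. We study it on $\RR^d$, in the class of Borel functions at bounded distance from a function with Lipschitz constant less than one. For $v$ in this class and a bounded positive Borel function $\mu$, let $T_\mu v(x)$ be the unique solution $t$ of
\begin{equation}\label{eq:T}
\int_{\RR^d}(t-v(y)-|x-y|)_+\dd y=\gamma\mu(x).
\end{equation}
The map $T_\mu$ preserves order and commutes with the addition of constants. Hence it does not increase distances in the supremum norm. If $v$ has Lipschitz constant less than one, then as in Proposition~\ref{prop:lorentz}
\begin{equation}\label{eq:Tbound}
0<T_\mu v-v\leq2\kappa\ell\mu^{1/(d+1)},
\end{equation}
so $T_\mu$ preserves the class. The method is $\alpha^{k+1}=T_{\mu_1}(-\beta^k)$, $\beta^{k+1}=T_{\mu_2}(-\alpha^{k+1})$. In terms of $v=-\beta$, one sweep is
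\[
Sv=-T_{\mu_2}(-T_{\mu_1}v),
\]
and $S$ is again order preserving and non-expansive.

In this section $\mu_1=\rho+\ell f$ and $\mu_2=\rho$, where $\rho$ and $f$ are smooth and bounded together with all derivatives, and $\inf\rho>0$. We put
\[
\calF[\phi]=\frac{w(\nabla\phi)}{\omega_d\tau^d}\Big(\Div\frac{a\nabla\phi}{w(\nabla\phi)}+f\Big).
\]
The bracket is the first variation of $J_f$. For $\rho=1$ and $f=0$ we have $\calF[\phi]=\frac{\kappa^2}{d+2}w(\nabla\phi)\calH[\phi]$.

\begin{lemma}\label{lem:consistency}
Let $\phi\in C^4(\RR^d)$ have $|\nabla\phi|\leq\theta<1$ and bounded derivatives of orders two to four. Then $S\phi=\phi+\ell^2\calF[\phi]+O(\ell^3)$ uniformly on $\RR^d$, with a constant which depends only on these bounds and on $d,\theta,\rho,f$.
\end{lemma}

\begin{proof}
Write $p=\nabla\phi(x)$, $w=w(p)$, $H=\nabla^2\phi(x)$, and let $Z$ and $M(p)$ be as in Lemma~\ref{lem:profile} for $\rho(x)$. We first show that, for bounded Lipschitz $g$,
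\begin{equation}\label{eq:half}
T_{\rho+\ell f}(\phi+\ell^2g)=\phi+\ell\tau w+\ell^2\Big(g+\tfrac12M(p):H+\frac f{|Z|}\Big)+O(\ell^3).
\end{equation}
This step uses only three derivatives of $\phi$. In~\eqref{eq:T} put $y=x-\ell z$ and $t=\phi(x)+\ell\tau w+\ell^2(g(x)+t_1)$, with $t_1$ in a bounded set. Since $\theta<1$, the integrand vanishes for $z$ outside a fixed ball. By Taylor's formula, the left-hand side of~\eqref{eq:T} divided by $\gamma$ is the integral over this ball of
\[
\big(\tau w+p\cdot z-|z|+\ell(t_1-\tfrac12z^THz)+O(\ell^2)\big)_+ .
\]
By~\eqref{eq:level}, the perturbation changes the sign of the argument only on a set of measure $O(\ell)$. The integral therefore equals $\rho+\ell|Z|(t_1-\frac12M(p):H)+O(\ell^2)$. As it is monotone in $t_1$, \eqref{eq:half} follows.

Thus $T_{\mu_1}\phi=\psi+\ell^2g+O(\ell^3)$ with $\psi=\phi+\ell\tau w$ and $g=\frac12M(p):H+f/|Z|$. Now apply~\eqref{eq:half} to $-\psi$ and $-g$, with $f=0$. Since $T_\rho$ is non-expansive and $w$ and $M$ are even in $p$,
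\[
S\phi=\phi+\ell\tau\big(w(\nabla\phi)-w(\nabla\psi)\big)+\ell^2\Big(M(p):H+\frac f{|Z|}\Big)+O(\ell^3).
\]
From $\nabla\psi=p+\ell(w\nabla\tau-\tau Hp/w)$ we get
\[
w(\nabla\phi)-w(\nabla\psi)=\ell\big(p\cdot\nabla\tau-\tau\,p^THp/w^2\big)+O(\ell^2).
\]
The second term cancels the contribution of the last term in~\eqref{eq:M}. The coefficient of $\ell^2$ in $S\phi$ is therefore
\[
\frac{\tau^2}{d+2}\Big(I+\frac{pp^T}{w^2}\Big):H+\tau\,p\cdot\nabla\tau+\frac{wf}{\omega_d\tau^d}.
\]
This equals $\calF[\phi]$, because $(I+pp^T/w^2):H=w\calH[\phi]$ and $\nabla a=\omega_d\tau^{d+1}\nabla\tau$.
\end{proof}

Convergence now follows from consistency and stability, as in~\cite{BaSo,Ber}.

\begin{theorem}\label{thm:flow}
Let $u$ be a smooth solution of $\partial_tu=\calF[u]$ on $[0,t_*]\times\RR^d$ with $\sup|\nabla u|<1$, all of whose derivatives of positive order are bounded. There is $C$ such that, for small $\gamma$ and any Borel $\beta^0$ at bounded distance from $-u(0,\cdot)$, the Gauss-Seidel iterates satisfy
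\[
\sup|\beta^k+u(k\ell^2,\cdot)|\leq\sup|\beta^0+u(0,\cdot)|+C\gamma^{1/(d+1)}\qquad\text{for }0\leq k\leq t_*\gamma^{-2/(d+1)}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:consistency} and Taylor's formula in $t$, we have $|Su(t,\cdot)-u(t+\ell^2,\cdot)|\leq C\ell^3$. Since $S$ is non-expansive, each of the at most $t_*\ell^{-2}$ sweeps increases the error by at most $C\ell^3$.
\end{proof}

For $\rho=1$ and $f=0$ the limit is, up to the factor $\kappa^2/(d+2)$ in time, spacelike mean curvature flow~\cite{EH}. For smooth periodic initial data with slope less than one it exists for all times, since the maximum principle preserves the bound on the slope and keeps the equation uniformly parabolic. The Gauss-Seidel method is thus a Lorentzian relative of the thresholding scheme of Merriman, Bence and Osher~\cite{MBO}, with the indicator of a light cone in place of the heat kernel.

\section{Entire solutions}\label{sec:entire}

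We now show that~\eqref{eq:affine} lists all entire solutions. In this section $\mu_1=\mu_2=1$ and $T=T_1$. The difficulty is that the slope of $v$ may approach one. The sections of the plan then become arbitrarily long, and the equation degenerates. We use the Lorentz symmetry to choose a new frame on every scale, and proceed as follows.
\begin{enumerate}
\item Seen from far away, the graph of $v$ is a hyperplane (Lemma~\ref{lem:blowdown}). In suitable frames this hyperplane is spacelike, so the graph is flat on all large scales (Lemma~\ref{lem:flat}).
\item Flatness improves on passing to smaller scales (Lemma~\ref{lem:improve}). This confines the graph between two spacelike hyperplanes.
\item Bounded solutions are constant by the strong maximum principle.
\end{enumerate}

\subsection{Comparison with test functions}

\begin{lemma}\label{lem:compare}
Let $v$ be an entire solution and $x_0\in\RR^d$.
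\begin{enumerate}
\item For $\theta<1$ there is $A=A(d,\theta)\geq2\kappa$ with the following property. Let $\phi$ be Borel with $|\phi-\phi_0|\leq\ell$ for some $\theta$-Lipschitz $\phi_0$. If $v\leq\phi$ on $B_{A\ell}(x_0)$, then $v(x_0)\leq S\phi(x_0)$. The same holds with $\geq$ in both places.
\item Let $A=A(d,\frac12)$, and let $k_\ell=b_\ell*b_\ell$, where $b_\ell$ is the uniform probability density on $B_{\kappa\ell}$. Let $|p|\leq\frac12$, and let $U$ be Borel with $|U|\leq m\leq\ell$. If
\[
v(x_0+z)\leq v(x_0)+p\cdot z+U(z)\qquad\text{for }|z|\leq A\ell,
\]
then $\int k_\ell U\geq-C_dm(|p|+m/\ell)$. If the opposite inequality holds for these $z$, then $\int k_\ell U\leq C_dm(|p|+m/\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, assume $\ell=1$. Put $\psi=T\phi$. By~\eqref{eq:Tbound} and non-expansiveness, $\phi$, $\psi$ and $S\phi$ differ from $\phi_0$ by at most $C_0=1+4\kappa$. With $A=4C_0/(1-\theta)$, both $\psi(x)-\phi(y)$ and $\psi(x)-S\phi(y)$ are at most $|x-y|$ whenever $|x-y|\geq A/2$.

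Let $v\leq\phi$ on $B_A(x_0)$. For $x\in B_{A/2}(x_0)$ we get $\int(\psi(x)-v(y)-|x-y|)_+\dd y\geq1$, and so $\alpha(x)\leq\psi(x)$. In particular $\alpha(x)-S\phi(x_0)-|x-x_0|\leq0$ on the boundary of this ball. Since $\alpha$ is $1$-Lipschitz, the same holds outside the ball. Hence
\[
\int(\alpha(x)-S\phi(x_0)-|x-x_0|)_+\dd x\leq\int(\psi(x)-S\phi(x_0)-|x-x_0|)_+\dd x=1,
\]
which gives $v(x_0)\leq S\phi(x_0)$. If $v\geq\phi$, the two arguments are used in the opposite order: the Lipschitz bound on $v$ gives $\alpha\geq\psi$ on $B_{A/2}(x_0)$, and then the left integral above is at least $1$.

For the second point, let $x_0=0$ and $v(0)=0$, extend $U$ by zero, and put $\phi(x)=p\cdot x+U(x)$. Comparison with~\eqref{eq:affine} shows $T\phi=p\cdot x+\kappa w(p)+U_1$ with $|U_1|\leq m$. With $g(z)=\kappa w(p)+p\cdot z-|z|$ we have
\[
\int\Big[\big(g(z)+U_1(x)-U(x-z)\big)_+-g(z)_+\Big]\dd z=0 .
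\]
The integrand is bounded by $2m$. It equals $(U_1(x)-U(x-z))\one_{B_\kappa}(z)$ outside a shell $\big||z|-\kappa\big|\leq C(|p|+m)$. Thus $|U_1-b_1*U|\leq Cm(|p|+m)$. The same computation for the second half of the sweep gives $|S\phi-p\cdot x-k_1*U|\leq Cm(|p|+m)$. The claim follows from the first point, as $k_1$ is even.
\end{proof}

\subsection{Flatness on large scales}

We need three classical facts, which are collected in~\cite[Section~2]{HY} and are elementary for $d=1$.
\begin{itemize}
\item[(a)] If $\varphi$ has Lipschitz constant less than one on a ball $B$, there is $u\in C(B)$ with $u=\varphi$ on $\partial B$ which in the interior is smooth and area maximizing, with $|\nabla u|<1$ and $\calH[u]=0$ \cite[Theorem~4.1 and Corollary~4.2]{BS}.
\item[(b)] Locally uniform limits of area maximizing functions are area maximizing \cite[Lemma~1.3]{BS}.
\item[(c)] A function which is area maximizing on $\RR^d$ is affine \cite[Theorem~F]{Eck}.
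\end{itemize}

\begin{lemma}\label{lem:blowdown}
Let $v_n$ be entire solutions with parameters $\gamma_n\to0$ and $v_n(0)=0$. Then a subsequence converges locally uniformly to $p\cdot x$ for some $|p|\leq1$.
\end{lemma}

\begin{proof}
A subsequence converges locally uniformly to a $1$-Lipschitz function $\bar v$. Suppose that $\bar v-\phi$ has a local maximum at $x_0$, where $\phi$ is smooth and $|\nabla\phi(x_0)|<1$. We claim $\calH[\phi](x_0)\geq0$. Adding $|x-x_0|^4$, we make the maximum strict. Cutting off the difference between $\phi$ and its tangent plane, we may assume that Lemma~\ref{lem:consistency} applies to $\phi$. The maxima of $v_n-\phi$ over a small fixed ball around $x_0$ are attained at points $x_n\to x_0$. Lemmas~\ref{lem:compare} and~\ref{lem:consistency} give
\[
0\leq S\phi(x_n)-\phi(x_n)=\ell_n^2\calF[\phi](x_n)+O(\ell_n^3),
\]
and the claim follows. Similarly, $\calH[\phi](x_0)\leq0$ at a local minimum.

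Let $B$ be a ball, $0<\theta<1$, and let $u_\theta$ be given by (a) for $\varphi=\theta\bar v$. Suppose that $\max_B(\bar v-u_\theta)>\max_{\partial B}(\bar v-u_\theta)$. The same then holds for a slightly smaller concentric ball $B'$. On $B'$ the linearization of $\calH$ at $u_\theta$ is uniformly elliptic with bounded coefficients. For large $\lambda$ and then small $\eta>0$, the function $\phi=u_\theta-\eta e^{\lambda x_1}$ thus satisfies $|\nabla\phi|<1$ and $\calH[\phi]<0$ on $B'$, and $\bar v-\phi$ has an interior maximum. This contradicts the claim. Arguing in the same way for minima, we get
\[
\max_B|\bar v-u_\theta|\leq(1-\theta)\max_{\partial B}|\bar v| .
\]
Let $\theta\to1$. By (b), $\bar v$ is area maximizing in every ball, and by (c) it is affine.
\end{proof}

The lemma allows null limits. To deal with them we measure flatness in a way that does not depend on the frame. Let $\Sigma$ be the graph of an entire solution $v$ with $v(0)=0$, and define
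\[
\Sigma_r=\{X\in\Sigma:[X,X]\leq r^2\},\qquad e(r)=\frac1r\inf_{|p|<1}\ \sup_{(t,x)\in\Sigma_r}\frac{|t-p\cdot x|}{w(p)}\in[0,\infty].
\]
The quotient is $|[X,N]|$, where $N=(1,p)/w(p)$ runs through all future unit vectors. So $e$ is invariant under linear Lorentz maps. Replacing $v$ by $v(s\,\cdot)/s$ replaces $e(r)$ by $e(sr)$. We will use two further properties.
\begin{itemize}
\item[(E1)] $\Sigma_r$ contains the graph over $B_r$. Hence, if $e(r)<\varepsilon$, then $|v|\leq\varepsilon r$ on $B_r$ after a linear Lorentz map.
\item[(E2)] If $|v|\leq\theta R$ on $\partial B_R$ and $r^2<(1-\theta)R^2$, then $\Sigma_r$ is contained in the graph over $B_R$. Indeed, for $|x|\geq R$ the Lipschitz bound gives $|x|-|v(x)|\geq(1-\theta)R$, and so $|x|^2-v(x)^2\geq(1-\theta)R^2$.
\end{itemize}

\begin{lemma}\label{lem:flat}
Let $K>1$ and $0<\varepsilon\leq\frac12$, and let $v$ be an entire solution with $\gamma=1$. After a Lorentz map, $v(0)=0$ and there is $r_0>0$ such that $e(K^jr_0)<\varepsilon$ for all integers $j\geq0$.
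\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that there is $r_*$ such that $e(Kr)<\varepsilon$ holds for every $r\geq r_*$ and every entire solution with $\gamma=1$ and $v(0)=0$ which satisfies
\begin{equation}\label{eq:nonnull}
|v|\leq r/2\ \text{ on }B_r\qquad\text{or}\qquad(r\pm v(y))^2\leq4r^2+|y|^2\ \text{ for all }y
\end{equation}
with one fixed sign. Otherwise there are counterexamples $v_n$ with $r_n\to\infty$, which we may take to satisfy the same alternative. By Lemma~\ref{lem:blowdown}, a subsequence of $v_n(r_n\,\cdot)/r_n$ converges locally uniformly to $p\cdot x$. The limit satisfies~\eqref{eq:nonnull} with $r=1$, which excludes $|p|=1$. By (E2) with $\theta=(1+|p|)/2$, the sets $\Sigma_K$ of the rescaled solutions lie over a fixed ball for large $n$. Hence $e(Kr_n)\to0$, a contradiction.

By (E1), $e(Kr)<\varepsilon$ gives the first alternative in~\eqref{eq:nonnull} at radius $Kr$ after a linear Lorentz map. By induction it therefore suffices to achieve the second alternative for one $r\geq r_*$.

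\emph{Step 2.} For $P=(t,x)$ let
\[
\Delta(P)=\sup_{y\in\RR^d}\big((t-v(y))^2-|x-y|^2\big)=\sup_{X\in\Sigma}\big(-[P-X,P-X]\big).
\]
We show that $\Delta$ takes arbitrarily large finite values. It vanishes on $\Sigma$. Let $t>v(x)$ and $\Delta(P)=\infty$. Then the closed set $\{y:v(y)+|y-x|\leq t\}$ is unbounded. It is star-shaped about $x$, so it contains a ray $\{x+sn:s\geq0\}$, $|n|=1$. Letting $s\to\infty$ in $v(y)\leq t-s+|x+sn-y|$ gives $v(y)\leq t+n\cdot(x-y)$ for all $y$. The case $t<v(x)$ is symmetric. Thus $\Delta(P)$ is finite unless $\Sigma$ lies on one side of a null hyperplane through $P$.

If $\Sigma$ lies below no null hyperplane, take $P=(t,0)$ with $t\to\infty$. If it lies above none, let $t\to-\infty$. In the remaining case $\Sigma$ lies between two null hyperplanes, which must be parallel. Then $g(y)=v(y)-n\cdot y$ is bounded for some unit vector $n$, and every null hyperplane which has $\Sigma$ on one side has slope $n$. The function $g$ is not constant, because null hyperplanes are not solutions. Choose $b$ with $\inf g<b<\sup g$ and put $P_s=(b+s,sn)$. The hyperplane of slope $n$ through $P_s$ is $t=b+n\cdot x$, and $\Sigma$ has points on both sides of it. So $\Delta(P_s)<\infty$. For a fixed $y$ with $g(y)<b$ we have $\Delta(P_s)\geq2s(b-g(y))+O(1)$, which tends to infinity with $s$.

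\emph{Step 3.} Choose $P$ with $4r_*^2\leq\Delta(P)<\infty$, and $X\in\Sigma$ with $r^2:=-[P-X,P-X]\geq\Delta(P)/4$. A Lorentz map takes $X$ to $0$ and $P$ to $(\mp r,0)$. In this frame, $\Delta(P)\leq4r^2$ is the second alternative in~\eqref{eq:nonnull}.
\end{proof}

\subsection{Improvement of flatness and the Bernstein theorem}

The next lemma follows the compactness scheme for small perturbations in~\cite{Sav}. Compactness comes from the doubling of variables of Ishii and Lions~\cite{IL}, combined with a reflection as in~\cite{LP}.

\begin{lemma}\label{lem:improve}
There are $\vartheta,\varepsilon_0\in(0,\frac12)$, depending only on $d$, such that every entire solution with $\gamma=1$ and $v(0)=0$ has the following property:
\[
e(r)<\varepsilon\leq\varepsilon_0\quad\text{and}\quad\varepsilon r\geq1/\varepsilon_0\qquad\Longrightarrow\qquad e(\vartheta r)<\varepsilon/2 .
\]
\end{lemma}

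\begin{proof}
Choose $C_1\geq1$ such that $|u(x)-u(0)-\nabla u(0)\cdot x|\leq C_1|x|^2$ on $B_{1/4}$ for all $u$ which are harmonic and bounded by $1$ in the interior of $B_{1/2}$. Set $\vartheta=1/(16C_1)$, and suppose that no $\varepsilon_0$ works. By (E1) and scaling, we obtain entire solutions $v_n$ with parameters $\ell_n$ and flatness $e_n$ such that
\[
v_n(0)=0,\qquad|v_n|\leq\varepsilon_n\text{ on }B_1,\qquad\varepsilon_n\to0,\qquad\ell_n/\varepsilon_n\to0,\qquad e_n(\vartheta)\geq\varepsilon_n/2 .
\]
Put $u_n=v_n/\varepsilon_n$.

\emph{Step 1: Compactness.} Let $L=1024\,d$ and $\Xi(x,y)=L|x-y|^{1/2}+128|x-x^*|^2$. We claim that the maximum of $u_n(x)-u_n(y)-\Xi(x,y)$ over $x,y\in B_1$ and $x^*\in B_{1/2}$ tends to zero. It is non-negative. Suppose that it is at least $\eta>0$ along a subsequence, and let $x,y,x^*$ be maximizers. We drop the index $n$.

Since $\Xi(x,y)\leq2$, we have $x,y\in B_{3/4}$ and $s:=|x-y|\leq1$. Since $v$ is $1$-Lipschitz, $s\geq\eta\varepsilon$. Hence
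\begin{equation}\label{eq:small}
\ell/s\to0,\qquad\varepsilon s^{-1/2}\to0 .
\end{equation}
In particular $p=\varepsilon\nabla_x\Xi(x,y)$ and $q=-\varepsilon\nabla_y\Xi(x,y)$ tend to zero. For $|z|\leq A\ell$ define
\[
U(z)=v(x+z)-v(x)-p\cdot z,\qquad U'(z)=v(y+z)-v(y)-q\cdot z .
\]
By maximality,
\begin{equation}\label{eq:doubling}
U(z)-U'(z')\leq\varepsilon\big(\Xi(x+z,y+z')-\Xi(x,y)-\nabla\Xi(x,y)\cdot(z,z')\big).
\end{equation}
Let $\nu=(x-y)/s$ and $Rz=z-2(z\cdot\nu)\nu$. For large $n$ we have $A\ell\leq s/4$ and $|(x+z)-(y+Rz)|=s+2z\cdot\nu$. Taylor's formula for the square root turns~\eqref{eq:doubling} with $z'=Rz$ into
\[
U(z)-U'(Rz)\leq Q(z):=\varepsilon\big(128|z|^2-\tfrac L4s^{-3/2}(z\cdot\nu)^2\big).
\]
Using~\eqref{eq:doubling} with $z'=0$ and with $z=0$, we also find $C_2=C_2(d)$ such that
\[
U\leq m,\qquad U'\geq-m,\qquad|Q|\leq m,\qquad\text{where }m=C_2\varepsilon\ell^2s^{-3/2}.
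\]
By~\eqref{eq:small}, $m/\ell\to0$. The truncation $\tilde U=\min(U',2m)$ satisfies
\[
|\tilde U|\leq2m,\qquad U'\geq\tilde U,\qquad U\leq\tilde U\circ R+Q .
\]
We apply the second part of Lemma~\ref{lem:compare} at $y$ and at $x$, and obtain
\[
\int k_\ell\,\tilde U\leq o(m),\qquad\int k_\ell\,(\tilde U\circ R+Q)\geq-o(m).
\]
As $k_\ell$ is radial, $\int k_\ell Q\geq-o(m)$. On the other hand, $\int k_\ell(z)z_1^2\dd z=c_d\ell^2$ with $c_d>0$, so
\[
\int k_\ell Q=c_d\,\varepsilon\ell^2\big(128d-256d\,s^{-3/2}\big)\leq-\frac{128\,d\,c_d}{C_2}\,m .
\]
This contradiction proves the claim.

Taking $x^*=x$, we get $|u_n(x)-u_n(y)|\leq L|x-y|^{1/2}+o(1)$ uniformly on $B_{1/2}$. By the Arzel\`a-Ascoli argument, a subsequence converges uniformly on $B_{1/2}$ to a continuous function $u$ with $|u|\leq1$ and $u(0)=0$.

\emph{Step 2: The limit is harmonic.} Let $\phi$ be a quadratic polynomial such that $u-\phi$ has a strict local maximum at an interior point $x_0$. The maxima of $u_n-\phi$ over a small fixed ball around $x_0$ are attained at points $x_n\to x_0$. Apply the second part of Lemma~\ref{lem:compare} at $x_n$, with
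\[
p=\varepsilon_n\nabla\phi(x_n),\qquad U(z)=\tfrac12\varepsilon_nz^T\nabla^2\phi\,z,\qquad m=C\varepsilon_n\ell_n^2 .
\]
Dividing by $\varepsilon_n\ell_n^2$ and passing to the limit gives $\operatorname{tr}\nabla^2\phi\geq0$. At minima we get the opposite sign. So $u$ is harmonic in the viscosity sense, and hence harmonic.

\emph{Step 3.} By (E2) with $\theta=\frac12$, the set $\Sigma_\vartheta$ of $v_n$ lies over $B_{2\vartheta}$ for large $n$. Choosing $p=\varepsilon_n\nabla u(0)$ in the definition of $e_n$ yields
\[
\limsup_{n\to\infty}\frac{e_n(\vartheta)}{\varepsilon_n}\leq\frac1\vartheta\max_{B_{2\vartheta}}|u(x)-\nabla u(0)\cdot x|\leq4C_1\vartheta=\frac14 .
\]
This contradicts $e_n(\vartheta)\geq\varepsilon_n/2$.
\end{proof}

\begin{theorem}[Calabi-Bernstein theorem for the optimality system]\label{thm:bernstein}
Let $d\geq1$ and $\gamma>0$. Let $\alpha,\beta:\RR^d\to\RR$ be Borel functions such that
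\[
\pi(x,y)=\tfrac1\gamma(\alpha(x)+\beta(y)-|x-y|)_+
\]
has integral $1$ in $y$ for every $x$, and integral $1$ in $x$ for every $y$. Then there are $p\in\RR^d$ with $|p|<1$ and $b\in\RR$ such that
\[
\alpha(x)=p\cdot x+b+\kappa\gamma^{1/(d+1)}\sqrt{1-|p|^2},\qquad\beta(y)=-p\cdot y-b .
\]
\end{theorem}

\begin{proof}
It suffices to show that the graph of $v=-\beta$ is a spacelike hyperplane, since $v$ determines $\alpha$. By Proposition~\ref{prop:lorentz} we may assume $\gamma=1$ and apply Lorentz maps freely. By Lemma~\ref{lem:flat} we may then assume that $v(0)=0$ and $e(r_j)<\varepsilon_0$ for $r_j=\vartheta^{-j}r_0$, $j\geq0$.

Suppose that $r_je(r_j)>1/\varepsilon_0$ for some $j$. Put $\varepsilon=\min(2e(r_j),\varepsilon_0)$, so that $\varepsilon r_{j+1}\geq1/\varepsilon_0$. If $e(r_{j+1})<\varepsilon$, Lemma~\ref{lem:improve} would give $e(r_j)<e(r_j)$. Thus $\varepsilon\leq e(r_{j+1})<\varepsilon_0$, which means $e(r_{j+1})\geq2e(r_j)$. The argument can be repeated indefinitely, contradicting the bound $e(r_i)<\varepsilon_0$ for all $i$.

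Hence $r_je(r_j)\leq1/\varepsilon_0$ for all $j$. By (E1) there are $|p_j|<1$ with $|v(x)-p_j\cdot x|\leq2w(p_j)/\varepsilon_0$ on $B_{r_j}$. An accumulation point $p$ of the $p_j$ satisfies
\[
|v(x)-p\cdot x|\leq2w(p)/\varepsilon_0\qquad\text{for all }x\in\RR^d .
\]
If $|p|=1$, the graph of $v$ would be a null hyperplane. So $|p|<1$, and after a linear Lorentz map which takes $(1,p)/w(p)$ to $(1,0)$, the function $v$ is bounded. By Proposition~\ref{prop:lorentz}, so is $\alpha$.

It remains to show that a bounded solution is constant, for which we use the sliding method~\cite{BN}. Fix $h\in\RR^d$, let $m=\sup(v(\cdot+h)-v)$, and let $x_n$ be a maximizing sequence. A subsequence of the translates $(\alpha,v)(x_n+\cdot)$ converges locally uniformly to a bounded pair $(\bar\alpha,\bar v)$. This pair is an entire solution, because the integrands in~\eqref{eq:system} vanish when $|x-y|$ exceeds a fixed constant. The pair $(\alpha',v')=(\bar\alpha(\cdot+h)-m,\bar v(\cdot+h)-m)$ is an entire solution too. It satisfies $v'\leq\bar v$, hence $\alpha'\leq\bar\alpha$, and $v'(0)=\bar v(0)$.

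Let $v'(y_0)=\bar v(y_0)$. In the second equation of~\eqref{eq:system} at $y_0$, the integrands of the two solutions are continuous and ordered and have the same integral. So they coincide. Evaluating them at $x=y_0$ and using $\bar\alpha>\bar v$ gives $\alpha'(y_0)=\bar\alpha(y_0)$. The same reasoning for the first equation at $y_0$ shows that $v'=\bar v$ near $y_0$. The set $\{v'=\bar v\}$ is therefore open, closed and non-empty, and $\bar v(\cdot+h)=\bar v+m$ on $\RR^d$. Since $\bar v$ is bounded, $m=0$. As $h$ was arbitrary, $v$ is constant.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the distance cost, the optimality system of quadratically regularized optimal transport is a Lorentz invariant, nonlocal form of the maximal surface equation. Its solutions select the Kantorovich potential of largest weighted area, its Gauss-Seidel iteration approximates spacelike mean curvature flow, and it has exactly one entire solution up to Lorentz maps. Without regularization, in contrast, every $1$-Lipschitz function is a potential for equal marginals.

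Some questions remain. Theorem~\ref{thm:limit} gives no rate for the dual solutions, and when $V(0)=0$ it only shows $W_\gamma-W_0=o(\gamma^{1/(d+1)})$. We used bounded marginals, although square integrable ones suffice for the duality theory. Theorem~\ref{thm:flow} applies as long as the flow is smooth and uniformly spacelike, and we have not analyzed the boundary layer of the iteration on a bounded domain.

\end{document}
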